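# An Exact Communication Threshold for Networked Policy Gradient Play in Markov Potential Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much communication networked policy gradient play needs in order to converge in Markov potential games. Each agent's policy depends on the parameters of all agents, and each agent plays according to its own outdated copy of them. From the network, the step sizes and a bound on the game's sensitivity to disagreement, we form a spectral index. If the index is below one, the gradient of the potential tends to zero almost surely and in mean square. If the smallest index that the network permits is above one, then for every choice of communication weights, convergence fails in some finite game with the same sensitivity bound. The threshold is therefore exact for every sequence of directed graphs. For step sizes of order $1/t$, any given game needs only $O(\log T)$ exchanges in $T$ rounds. A network can serve all games if and only if it reconnects within $o(t)$ rounds of each time $t$.

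**Keywords:** Potential games, multi-agent reinforcement learning, time-varying networks

## 1. Introduction

Learning agents that share an environment often coordinate over links that are costly or unreliable. Markov potential games are a natural model for studying how much communication they need, because a single function records the incentives of all agents (Monderer and Shapley (1996)). Aydın and Eksin (2023) proposed networked policy gradient play for these games. In it, each policy depends on every agent's parameters, and agents track those parameters by averaging with their neighbors. Their main result, Theorem 8, states that the gradient of the potential vanishes in mean square. It assumes step sizes of order $1/t$ and a fixed, strongly connected network that is used in every round.

We replace the network assumption by a sharp condition. On an arbitrary sequence of directed graphs, play converges almost surely when a spectral index is below one. The constant one cannot be increased on any network (Theorem 6). We also characterize the networks on which play converges in every game (Theorem 7). Convergence rests on an energy estimate in which the total step size of undelivered updates need not vanish (Lemma 5). The converse rests on a construction of games in which disagreement exerts a prescribed force without changing the potential (Lemma 8).

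Aydın and Eksin (2024) extended their theorem to almost sure convergence over time-varying networks with bounded communication intervals. In asynchronous optimization, unbounded delays were treated by Tsitsiklis et al. (1986), Zhou et al. (2021) and Redder et al. (2023). The last of these identifies a vanishing sum of step sizes over each delay as the key sufficient condition. The sufficient half of Theorem 7 is a network version of that idea.

Ubl and Hale (2022) and Wu et al. (2022) give sufficient conditions with non-vanishing sums for exact block gradients, and the latter give a divergent example with periodic delays. Like them, we use the classical device of absorbing delay errors into the ascent inequality. Chazan and Miranker (1969) found an exact spectral criterion for a fixed linear iteration under the worst schedule. We instead fix an arbitrary schedule and take the worst game. We also account for an effect absent from delayed gradient methods: each agent's samples depend on the outdated copies held by all the others.

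## 2. Markov Potential Games

There are $N\ge2$ agents, with arbitrary measurable state and action spaces, initial law $\rho$, discount factor $\gamma\in(0,1)$ and rewards $r_i(s,a)$. Agent $i$ owns an unconstrained Euclidean block $\theta_i$ of $\theta=(\theta_1,\dots,\theta_N)$. Its policy density $\pi_{i,\theta}(a_i|s)$ may depend on all of $\theta$, and actions are independent given the state. Its value is

$$u_i(\theta)=\mathbb E_{\rho,\theta}\Big[\sum_{t\ge0}\gamma^tr_i(s_t,a_t)\Big].$$

We write $\nabla_i$ for the gradient in $\theta_i$ and use the differentiable notion of potential of Aydın and Eksin (2023).

**Definition 1 (Markov Potential Games)** *The game is a Markov potential game if some differentiable function $u$ satisfies $\nabla_iu_i=\nabla_iu$ for every $i$.*

Games with a common reward are examples, and all our counterexamples are of this kind.

## 3. Policy Gradient Play over Time-Varying Networks

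In round $t=0,1,\dots$, agent $n$ holds a *view* $\theta^n_t=(\theta^n_{1,t},\dots,\theta^n_{N,t})$ whose own block is exact, $\theta^n_{n,t}=\theta_{n,t}$. The initial views are deterministic and need not agree.

A *network* is any deterministic sequence of directed graphs $\mathcal G_t$. Let $\mathcal N_{n,t}$ consist of $n$ and the agents it hears in $\mathcal G_t$. *Weights* are deterministic numbers $w^n_{jl,t}\ge0$ that sum to one over $l\in\mathcal N_{n,t}$. Random networks independent of the play are covered by conditioning.

**Algorithm 1 (Networked Policy Gradient), round $t$**

1. Draw independent horizons with $\mathbb P(\mathcal T_1=k)=(1-\gamma)\gamma^k$ and $\mathbb P(\mathcal T_2=k)=(1-\sqrt\gamma)\gamma^{k/2}$.
2. Play stages $0,\dots,\mathcal T_1+\mathcal T_2$ from $s_0\sim\rho$, with each agent $n$ using $\pi_{n,\theta^n_t}$.
3. Each agent $i$ sets $\theta_{i,t+1}=\theta_{i,t}+\alpha_tg_{i,t}$, where
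$$g_{i,t}=\frac1{1-\gamma}\Big(\sum_{k=0}^{\mathcal T_2}\gamma^{k/2}r_i(s_{\mathcal T_1+k},a_{\mathcal T_1+k})\Big)\sum_n\nabla_i\log\pi_{n,\theta^i_t}(a_{n,\mathcal T_1}|s_{\mathcal T_1}).$$
4. For $n\ne j$, set $\theta^n_{j,t+1}=w^n_{jj,t}\theta_{j,t+1}+\sum_{l\ne j}w^n_{jl,t}\theta^l_{j,t}$, with weights outside $\mathcal N_{n,t}$ equal to zero.

This is the algorithm of Aydın and Eksin (2023), except that $\mathcal T_1$ has the law used by Zhang et al. (2020). With that law, $g_{i,t}$ is unbiased for $\nabla_iu_i(\theta)$ when all views equal $\theta$.

Let $W_{j,t}=(w^n_{jl,t})_{n,l\ne j}$. For $s\le t$ and $n\ne j$, define the *lag*

$$\ell^n_j(t,s)=(W_{j,t-1}\cdots W_{j,s}\mathbf 1)_n,\qquad \ell^n_j(s,s)=1.$$

It is the fraction of agent $j$'s update in round $s$ that is missing from agent $n$'s view in round $t$.

The network limits how small the lags can be. Put $\sigma^n_j(0)=0$. Put $\sigma^n_j(t+1)=t+1$ if $j\in\mathcal N_{n,t}$, and $\sigma^n_j(t+1)=\max_{l\in\mathcal N_{n,t}}\sigma^l_j(t)$ otherwise. Then $\sigma^n_j(t)$ is the date of the newest copy of $\theta_j$ that can have reached $n$. The *freshest-copy weights* put mass one on $j$ in the first case and on a maximizing $l$ in the second. Time stamps suffice to implement them.

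**Lemma 2 (Errors of Local Views)** *The lags lie in $[0,1]$ and are nondecreasing in $s$, and $\max_n\ell^n_j(t,s)$ is nonincreasing in $t$. Moreover $\ell^n_j(t,s)\ge\mathbb 1\{s\ge\sigma^n_j(t)\}$, with equality for freshest-copy weights. For $t\ge m$, the errors $e^n_{j,t}=\theta_{j,t}-\theta^n_{j,t}$ satisfy*

$$\Big\|e^n_{j,t}-\sum_{s=m}^{t-1}\ell^n_j(t,s)\alpha_sg_{j,s}\Big\|\le\ell^n_j(t,m)\max_l\|e^l_{j,m}\|.\tag1$$

**Proof** The first claims hold because $W_{j,t}$ is substochastic. The comparison with $\sigma^n_j$ follows by induction on $t$. Step 4 gives $e^n_{j,t+1}=\sum_{l\ne j}w^n_{jl,t}(e^l_{j,t}+\alpha_tg_{j,t})$, and iterating this gives (1). ∎

## 4. Convergence of Networked Policy Gradient Play and Its Threshold

The following assumptions hold throughout.

**Assumption 1** *The step sizes are deterministic and positive, with $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$.*

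**Assumption 2** *The rewards satisfy $|r_i|\le R$.*

**Assumption 3** *For all $n,s,a_n$, the score $\nabla_\theta\log\pi_{n,\theta}(a_n|s)$ has norm at most $B>0$ and is $\mathcal L$-Lipschitz in $\theta$.*

They give $\|g_{i,t}\|\le G:=NBR/((1-\gamma)(1-\sqrt\gamma))$. Changing one block at a time shows that $\sup u-\inf u\le2NR/(1-\gamma)$. We write $\tau_t=\sum_{s<t}\alpha_s$ and call the sum of the step sizes over an interval its *mass*.

Let $h_i(\theta^1,\dots,\theta^N)$ be the mean of $g_{i,t}$ given the views, and let $h_{i,t}$ be its value in round $t$. In general $h_i\ne\nabla_iu(\theta^i)$, since the other agents do not act on agent $i$'s view.

**Definition 3 (Sensitivity)** *Let $K=(K^n_{ij})$ be nonnegative numbers indexed by the triples with $n\ne j$. A game is $K$-sensitive if, for all views and all $i$,*

$$\|h_i(\theta^1,\dots,\theta^N)-\nabla_iu(\theta)\|\le\sum_j\sum_{n\ne j}K^n_{ij}\|\theta^n_j-\theta_j\|,\qquad\theta=(\theta^1_1,\dots,\theta^N_N).\tag2$$

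**Lemma 4 (Finite Sensitivity)** *Let $\kappa=G(B\,\mathbb E[\mathcal T_1+\mathcal T_2+1]+\mathcal L/B)$. Every Markov potential game is $K$-sensitive with $K^n_{ij}=\kappa$, and $\nabla u$ is Lipschitz with constant $L=N^{3/2}\kappa$.*

See Section 7.1 for the proof. The sensitivity can be much smaller than this bound. For example, $K=0$ is valid when each policy depends only on its owner's block.

Define a nonnegative matrix indexed by agent-round pairs,

$$\mathbf M_{(i,t),(j,s)}=\mathbb 1\{s<t\}\sqrt{\alpha_t\alpha_s}\sum_{n\ne j}K^n_{ij}\,\ell^n_j(t,s).\tag3$$

Let $\lambda_m$ be the supremum of $\langle v,\mathbf Mv\rangle$ over finitely supported unit vectors that vanish before round $m$. The *staleness index* is

$$\Lambda=\lim_{m\to\infty}\lambda_m\in[0,\infty].$$

Let $\Lambda^\circ$ be its value for freshest-copy weights. This depends only on the network, the step sizes and $K$. By Lemma 2, $\Lambda^\circ\le\Lambda$ for all weights.

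**Lemma 5 (Finite Energy)** *In a $K$-sensitive game with $\Lambda<1$, the sums $\sum_t\alpha_t\mathbb E\|h_t\|^2$ and $\sum_t\alpha_t\mathbb E\|\nabla u(\theta_t)\|^2$ are finite.*

**Proof** Fix $m$ such that $\lambda:=\lambda_m<1$ and $\alpha_t\le1$ for $t\ge m$. Restrict all vectors and matrices to rounds $t\ge m$. Since $\mathbf M$ is nonnegative, $\|\mathbf M\|\le\|\mathbf M+\mathbf M^\top\|=2\lambda$.

Consider a pair $(n,j)$ with $K^n_{ij}>0$ for some $i$, and abbreviate $\ell=\ell^n_j$. The matrix $(\sqrt{\alpha_t\alpha_s}\,\ell(t,s))_{s<t}$ is entrywise dominated by a multiple of a block of $\mathbf M$, so it has a finite norm $C_1$.

Given $s$, let $s'$ be the first round with $\mu:=\tau_{s'}-\tau_s\ge1$. Apply this matrix to the vector $(\sqrt{\alpha_r})_{s\le r<s'}$, whose squared norm is $\mu\le2$. By monotonicity of the lags, the image is at least $\sqrt{\alpha_t}\,\mu\,\ell(t,s)$ at each $t\ge s'$. Hence

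$$\sum_{t\ge s}\alpha_t\ell(t,s)^2\le2+C_1^2\qquad(s\ge m).\tag4$$

Write $\|X\|_2=(\mathbb E\|X\|^2)^{1/2}$, and let $E_m$ be a deterministic bound on the errors in round $m$. The martingale differences $g_{j,s}-h_{j,s}$ are orthogonal, so (1) gives

$$\|e^n_{j,t}\|_2\le\sum_{s=m}^{t-1}\ell(t,s)\alpha_s\|h_{j,s}\|_2+\zeta_t,\qquad \zeta_t=E_m\ell(t,m)+G\Big(\sum_{s=m}^{t-1}\alpha_s^2\ell(t,s)^2\Big)^{1/2}.$$

By (4), $\sum_t\alpha_t\zeta_t^2\le2(2+C_1^2)(E_m^2+G^2\sum_s\alpha_s^2)<\infty$.

For $m\le t<T$, put $v_{i,t}=\sqrt{\alpha_t}\|h_{i,t}\|_2$ and $\beta_{i,t}=\sqrt{\alpha_t}\|h_{i,t}-\nabla_iu(\theta_t)\|_2$. Set both to zero for $t\ge T$. By (2), $\beta\le\mathbf Mv+z$ entrywise, where $z$ is square summable and does not depend on $T$.

Smoothness of $u$ and the Cauchy–Schwarz inequality give

$$\mathbb E[u(\theta_{t+1})-u(\theta_t)]\ge\sum_i(v_{i,t}^2-v_{i,t}\beta_{i,t})-\tfrac12LNG^2\alpha_t^2.$$

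Summing over $m\le t<T$ yields

$$(1-\lambda)\|v\|^2-\|z\|\|v\|\le\sup u-\inf u+\tfrac12LNG^2\sum_t\alpha_t^2.$$

Thus $\|v\|$ is bounded uniformly in $T$, and so is $\|\beta\|\le2\|v\|+\|z\|$. Both claims follow. ∎

We can now state the main result.

**Theorem 6 (Exact Threshold)** *Fix any network, step sizes and $K$.*

**(a)** *If the weights give $\Lambda<1$, then in every $K$-sensitive Markov potential game and from all initial views,*
$$\nabla u(\theta_t)\to0\ \text{ almost surely},\qquad\mathbb E\|\nabla u(\theta_t)\|^2\to0,\qquad\min_{t<T}\mathbb E\|\nabla u(\theta_t)\|^2=O(1/\tau_T).$$
*In particular, freshest-copy weights achieve this whenever $\Lambda^\circ<1$.*

**(b)** *Suppose that $\Lambda^\circ>1$ and that $K^i_{ij}>0$ for all $i\ne j$. For every choice of weights, there are a $K$-sensitive game and exact initial views for which*
$$\limsup_{t\to\infty}\mathbb E\|\nabla u(\theta_t)\|^2>0.$$
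*The game has a common reward, finitely many states and actions, and one scalar parameter per agent.*

**Proof of (a)** Almost surely, $\sum\alpha_t\|h_t\|^2$ and $\sum\alpha_t\|\nabla u(\theta_t)\|^2$ are finite, and the $L^2$-bounded martingale $\sum\alpha_t(g_t-h_t)$ converges. Let $t'$ be the first round with $\tau_{t'}-\tau_t\ge1$. By Cauchy–Schwarz, $\max_{t\le r<t'}\|\theta_r-\theta_t\|\to0$. Also,

$$\min_{t\le r<t'}\|\nabla u(\theta_r)\|^2\le\sum_{r\ge t}\alpha_r\|\nabla u(\theta_r)\|^2\to0.$$

Lipschitz continuity now gives $\nabla u(\theta_t)\to0$. Bounded convergence gives the mean-square limit, and Lemma 5 gives the rate. ∎

Part (b) is proved in Section 7.3. Its game makes the agents move quickly in the windows where information is most outdated. Disagreement in those windows drives the motion, so it repeats forever although the potential is bounded.

Letting $K$ range over all values leads to a condition on the graphs and step sizes alone. Let $\varphi(t)$ be the first $t'>t$ such that $\mathcal G_t\cup\dots\cup\mathcal G_{t'-1}$ is strongly connected. If there is none, put $\varphi(t)=\tau_{\varphi(t)}=\infty$.

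**Theorem 7 (Networks That Serve Every Game)** *A network admits weights under which $\mathbb E\|\nabla u(\theta_t)\|^2\to0$ in every Markov potential game, from every initialization, if and only if*

$$\tau_{\varphi(t)}-\tau_t\to0.\tag5$$

*Under (5), the conclusions of Theorem 6(a) hold in every game, and all errors $e^n_{j,t}$ tend to zero, in each of these cases:*

1. *The weights are freshest-copy weights.*
2. *The graphs are undirected, and $w^n_{jl,t}\ge\upsilon>0$ for all $l\in\mathcal N_{n,t}$.*
3. *The sequence $\varphi(t)-t$ is bounded, and $w^n_{jl,t}\ge\upsilon>0$ for all $l\in\mathcal N_{n,t}$.*

The proof is in Section 7.4. For $\alpha_t=a/(t+1)$, condition (5) says that $\varphi(t)-t=o(t)$. The setting of Aydın and Eksin (2023) is case 3 with $\varphi(t)=t+1$.

## 5. Examples

We compute the threshold in closed form for intermittent communication. Let $\mathcal G_t$ be complete at rounds $r_1<r_2<\cdots$ and empty otherwise. Suppose that $\bar K_{ij}=\sum_{n\ne j}K^n_{ij}$ is symmetric, with spectral radius $\varrho>0$. The constants of Lemma 4 give $\varrho=N(N-1)\kappa$.

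With freshest-copy weights, $\mathbf M+\mathbf M^\top$ is block diagonal over the intervals $(r_k,r_{k+1}]$. Each block is the Kronecker product of $\bar K$ with $(\sqrt{\alpha_t\alpha_s}\,\mathbb 1\{s\ne t\})$. The largest eigenvalue of the second factor is the mass of the interval, up to $o(1)$. Therefore

$$\Lambda^\circ=\frac\varrho2\limsup_k\,(\tau_{r_{k+1}}-\tau_{r_k}).$$

Now take $\alpha_t=a/(t+1)$.

**Scheduled exchanges.** For $r_k=\lfloor b^k\rfloor$, the threshold is $b=\exp(2/(a\varrho))$. Below it, play converges with $O(\log T)$ exchanges in $T$ rounds. The mass between exchanges tends to $a\log b>0$, so conditions that require it to vanish do not apply.

**Random exchanges.** Let each large round $t$ be an exchange independently with probability $c\log\log t/t$. The probability of no exchange while $\log t\in[x,x+y]$ is $x^{-cy+o(1)}$. Apply the first Borel–Cantelli lemma on a fine grid when $cy>1$, and the second on disjoint intervals when $cy<1$. This gives $\limsup_k\log(r_{k+1}/r_k)=1/c$ almost surely. For almost every realization, the threshold is therefore $c=a\varrho/2$.

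## 6. Conclusion

On every network, a spectral index separates guaranteed convergence of networked policy gradient play from failure, and its critical value is one. Convergence in all games is equivalent to the reconnection condition (5). We have not decided the boundary case $\Lambda^\circ=1$, or the behavior of prescribed weights with $\Lambda^\circ<1\le\Lambda$. The counterexamples are worst-case games built for the given network, and they fail with a positive probability that may be small.

## 7. Appendix

### 7.1. Proof of Lemma 4

Fix views $\theta^1,\dots,\theta^N$ and any point $\theta$. Evaluating the scores in $g_i$ at $\theta$ instead of $\theta^i$ changes $g_i$ by at most $(G\mathcal L/B)\|\theta^i-\theta\|$.

The score bound gives $\|\pi_{n,\theta^n}(\cdot|s)-\pi_{n,\theta}(\cdot|s)\|_{L^1}\le B\|\theta^n-\theta\|$. Replace the action laws one at a time. Given the horizons, the law of the episode then changes in $L^1$ by at most $(\mathcal T_1+\mathcal T_2+1)B\sum_n\|\theta^n-\theta\|$.

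After both replacements, the mean is $\nabla_iu_i(\theta)=\nabla_iu(\theta)$ by the policy gradient theorem, as in Zhang et al. (2020). Indeed, $(s_{\mathcal T_1},a_{\mathcal T_1})$ has the discounted occupancy law. Since $\mathbb P(\mathcal T_2\ge k)=\gamma^{k/2}$, the reward sum has the action value as its conditional mean. Thus

$$\|h_i(\theta^1,\dots,\theta^N)-\nabla_iu(\theta)\|\le\kappa\sum_n\|\theta^n-\theta\|.$$

Taking $\theta=(\theta^1_1,\dots,\theta^N_N)$ gives (2). Taking all views equal gives the Lipschitz bound. ∎

### 7.2. Games with Prescribed Mean Updates

All parameters are now scalar. Call a function on $\mathbb R$ *regular* if it is bounded and has a bounded Lipschitz derivative. We use two kinds of terms, built from regular functions.

- A *potential term* is $F(\theta_i)$, or $a(\theta_i)b(\theta_j)$ with $i\ne j$.
- A *mismatch term* is a tuple $(i,j,n,a,b)$ with $n\ne j$ and $|b|\le1$. Here $a$ is a function of $\theta_i$ and $b$ is a function of $\theta_j$.

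**Lemma 8 (Realization)** *For any finite list of terms, there is a finite common-reward game that satisfies Assumptions 2–3 and whose potential $u$ is the sum of the potential terms. Its mean updates are*

$$h_i=\nabla_iu(\theta)+\sum_{(i,j,n,a,b)}\frac{3}{4-b(\theta_j)^2}\,a'(\theta_i)\big(b(\theta_j)-b(\theta^n_j)\big),\tag6$$

*where the sum runs over the mismatch terms with first index $i$. Moreover $g_i=0$ when $\mathcal T_1\ge1$. Finally, $|g_i|\le C\sum_\psi|\psi'(\theta_i)|$ for a constant $C$, where $\psi$ ranges over the listed functions of $\theta_i$.*

The fraction in (6) is at most one, and it equals one where $|b|=1$.

**Proof** If there are $Z$ terms, create one state per term and let $\rho$ be uniform on these states. Each leads to an absorbing state with zero reward. An action consists of three independent signs, which are uniform unless specified otherwise.

An agent *emits* a regular function $\psi$ by using one sign to produce a signal $\pm M$ with probabilities $(1\pm\psi/M)/2$. Here $M>0$ is at least $2\sup|\psi|$, so the score is bounded and Lipschitz. The common reward is $Z$ times the payoff defined below. Each state then contributes its mean payoff to $u$, and the mean of payoff times score to $h_i$.

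For a potential term, each factor is emitted by the owner of its variable, and the payoff is the product of the signals. Owners know their parameters exactly. The state therefore contributes the term to $u$ and its true gradient to $h$.

For a mismatch term, put $q_\pm=(2\pm b)/4$. Agent $n$ draws a sign $\varsigma$ with probabilities $q_\varsigma(\theta^n_j)$. Agent $i$ emits $a(\theta_i)$. Agent $j$ emits two signals, indexed by $\pm$, with means $\mp3/(4q_\pm(\theta_j))$. The payoff is the signal for $a$ times the signal with index $\varsigma$.

Given $\varsigma$, the mean payoff $P_\varsigma(\theta)$ satisfies $P_\varsigma(\theta)q_\varsigma(\theta_j)=-\frac34\varsigma\,a(\theta_i)$. Summing over $\varsigma$ shows that the state contributes zero to $u$.

Each sign's law depends on one coordinate only, so agent $l$ evaluates its score at the true $\theta_l$. The contribution to $h_l$ is therefore

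$$\sum_\varsigma q_\varsigma(\theta^n_j)\big(\nabla_lP_\varsigma+P_\varsigma\nabla_l\log q_\varsigma(\theta_j)\big)=-\tfrac34\nabla_l[a(\theta_i)]\sum_\varsigma\varsigma\,\frac{q_\varsigma(\theta^n_j)}{q_\varsigma(\theta_j)}.$$

The last sum equals $4(b(\theta^n_j)-b(\theta_j))/(4-b(\theta_j)^2)$, which gives (6). The claims about $g_i$ follow from the form of the scores. ∎

### 7.3. Proof of Theorem 6(b)

**Case 1: for some $j$ and $s$, $\max_n\ell^n_j(t,s)$ does not tend to zero.** By Lemma 2, this maximum is bounded below by a positive constant.

Let $d=(2N-1)\alpha_s/(1-\gamma)$ and $b(z)=\sin(\pi z/(2d))$. Apply Lemma 8 to the following $2N-1$ terms:

- the potential term $(2d/\pi)b(\theta_j)$;
- the potential terms $\cos\theta_n$, for $n\ne j$;
- the mismatch terms $(n,j,n,\varepsilon\sin,b)$, for $n\ne j$.

For small $\varepsilon>0$ the game is $K$-sensitive, because $K^n_{nj}>0$. Start all views at zero.

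With positive probability, $\mathcal T_1\ge1$ in every round before $s$, while round $s$ has $\mathcal T_1=0$ and starts in the state of the first term. Condition on this event. In round $s$ only agent $j$ moves, and $g_{j,s}=(2N-1)/(1-\gamma)$ takes it to $d$. It stays there because $b'(d)=0$. For $t>s$ and $n\ne j$,

$$h_{n,t}=-\sin\theta_{n,t}+\beta_{n,t}\cos\theta_{n,t},\qquad\beta_{n,t}=\varepsilon\big[1-b\big((1-\ell^n_j(t,s))d\big)\big].$$

The $\beta_{n,t}$ are deterministic and nonnegative, and $\sum_n\beta_{n,t}\ge\beta_0$ for some $\beta_0>0$.

If $\mathbb E\|\nabla u(\theta_t)\|^2\to0$, then $\mathbb E\sin^2\theta_{n,t}\to0$ under the conditional law as well. For $Y_t=\sum_{n\ne j}\sin\theta_{n,t}$, Taylor's formula then gives $\mathbb E[Y_{t+1}-Y_t]\ge\beta_0\alpha_t/2$ for large $t$. This is impossible, since $Y_t$ is bounded.

**Case 2: $\ell^n_j(t,s)\to0$ as $t\to\infty$, for all $n,j,s$.**

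*Step 1: windows of bounded mass.* For $x\in[\tau_t,\tau_{t+1})$ put $S^n_j(x)=\tau_{\sigma^n_j(t)}$. This function is nondecreasing and at most $x$. For nonnegative $f\in L^2(\mathbb R_+)^N$ let

$$Q(f)=\sum_{i,j}\sum_{n\ne j}K^n_{ij}\iint_{S^n_j(x)<y<x}f_i(x)f_j(y)\,dy\,dx.$$

A nonnegative vector $v$ defines $f_i=v_{i,t}/\sqrt{\alpha_t}$ on $[\tau_t,\tau_{t+1})$. Then $\|f\|=\|v\|$, and $Q(f)\ge\langle v,\mathbf Mv\rangle$ for the freshest-copy matrix.

We claim that there are $W<\infty$, $\lambda>1$, points $x_k\to\infty$, and nonnegative unit functions $f^k$ supported in $[x_k,x_k+W]$ with $Q(f^k)\ge\lambda$.

First suppose that $x-S^n_j(x)$ is unbounded for some triple with $K^n_{ij}>0$. For every $W$ there are arbitrarily late windows with $S^n_j(x_k+W)\le x_k$. Take $f_i=f_j$ constant on such a window and the other components zero. Then $Q(f)\ge K^n_{ij}W\|f\|^2/4$, which suffices for large $W$.

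Otherwise $x-y\le D$ in all integrals that contribute to $Q$, for some $D$. Choose $1<\lambda<\lambda'<\Lambda^\circ$ and $W$ with $(1-D/W)\lambda'\ge\lambda$. There are nonzero $f$, supported arbitrarily late, with $Q(f)\ge\lambda'\|f\|^2$. A uniformly shifted grid of mesh $W$ separates $x$ from $y$ with probability at most $D/W$. Summing over its cells $I$ gives

$$\mathbb E\sum_IQ(f\mathbb 1_I)\ge\lambda\|f\|^2.$$

The restriction of $f$ to some cell, once normalized, proves the claim.

*Step 2: one profile for all windows.* By Helly's selection theorem, we may pass to a subsequence along which each $\max\{S^n_j(x_k+x)-x_k,0\}$ converges pointwise on $[0,W]$ to a nondecreasing function $\bar S^n_j(x)$. The shifted kernels then converge in $L^2([0,W]^2)$ to the indicators of the open sets

$$\Omega^n_j=\{(x,y)\in(0,W)^2:\bar S^n_j(x+)<y<x\}.$$

The limiting form $\bar Q$ thus satisfies $\bar Q(f)>\|f\|^2$ for some nonnegative $f$. By density in $L^2(\mathbb R)$, we may take each $f_i$ to be a nonnegative smooth function of compact support plus a small positive multiple of $\operatorname{sech}x$. Then

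$$0<f_i(x)\le Ce^{-|x|},\qquad|f_i'|\le Cf_i.\tag7$$

For each triple with $K^n_{ij}>0$, approximate $\Omega^n_j$ from inside by finitely many disjoint closed rectangles $I_z\times J_z$. Each index $z$ carries its triple $(i,j,n)$. Choose nonzero smooth functions $\chi_z,\tilde\chi_z$ with values in $[0,1]$, supported in $I_z$ and $J_z$ respectively. Put

$$E_z=K^n_{ij}\int\chi_zf_i\int\tilde\chi_zf_j.$$

A fine approximation gives $\sum_zE_z>\|f\|^2$. Scale the $\chi_z$ down so that

$$\sum_zE_z=\|f\|^2.\tag8$$

The rectangles are compact subsets of the $\Omega^n_j$. Hence there is $\delta\in(0,1/4)$ such that, for all $z$ and all large $k$,

$$\max J_z+2\delta\le\min I_z,\qquad S^n_j(x_k+\max I_z+\delta)\le x_k+\min J_z-\delta.\tag9$$

Let $m_k$ be the first round with $\tau_{m_k}\ge x_k+W+2$. Using the hypothesis of Case 2, thin the sequence so that (9) always holds and

$$x_{k+1}\ge x_k+W+k+10,\qquad\ell^n_j(t,m_k)\le k^{-2}\ \text{ whenever }\tau_t\ge x_{k+1}-1.\tag{10}$$

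*Step 3: clocks and switches.* Define

$$X_i(x)=\sum_{k\ge1}\int_{-\infty}^{x-x_k}f_i.$$

This is an increasing bijection from $\mathbb R$ onto $(0,\infty)$. We call $X_i^{-1}(\theta_i)$ the *clock* of agent $i$. Put $V_i(X_i(x))=X_i'(x)$, and $V_i=0$ on $(-\infty,0]$. By (7), $V_i$ is bounded and Lipschitz.

Let $\nu(x)=\#\{k:x_k\le x\}$. By (7) and (10), the cross terms $\int f_i(x-x_k)f_i(x-x_l)\,dx$ with $k\ne l$ have a finite sum. Therefore, uniformly in $x$,

$$\int_0^{X_i(x)}V_i=\int_{-\infty}^x(X_i')^2=\|f_i\|^2\nu(x)+O(1),\qquad X_i(x)=O(1+\nu(x)).\tag{11}$$

For a nonzero smooth $\chi\ge0$ supported in $[-4,W]$, define the *switch* $p=p[i,\chi]$ by $p=-1$ on $(-\infty,0]$ and

$$p(X_i(x))=-1+\frac{2}{\int\chi f_i}\sum_k(-1)^{k-1}\int_{-\infty}^{x-x_k}\chi f_i.$$

It moves monotonically from $(-1)^k$ to $(-1)^{k-1}$ while the clock crosses $x_k+\operatorname{supp}\chi$. It is constant between these crossings. Since $X_i'(x)\ge f_i(x-x_k)$, during the $k$th crossing we have

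$$|p'(X_i(x))|\le\frac{2\chi(x-x_k)}{\int\chi f_i}.\tag{12}$$

During all crossings $X_i'$ is uniformly bounded below. So $p$ is regular and $|p'|\le CV_i$.

*Step 4: the game.* For each $z$, use the mismatch term $(i,j,n,a_z,b_z)$ with

$$a_z=\tfrac14E_z\,p[i,\chi_z],\qquad b_z=p[j,\tilde\chi_z].$$

Let $\mathcal Z_i$ be the set of indices $z$ with first index $i$. Put $2c_i=\|f_i\|^2-\sum_{z\in\mathcal Z_i}E_z$. By (8), $\sum_ic_i=0$.

Let $p_1$ be a switch of agent 1 whose $\chi$ is supported in $[-4,-3]$. For $i\ge2$, let $p_i$ be a switch of agent $i$ whose $\chi$ is supported in $[-2,-1]$. The potential is

$$u(\theta)=\sum_iF_i(\theta_i)+\sum_{i\ge2}c_ip_i(\theta_i)p_1(\theta_1),$$

where $F_i(0)=0$ and

$$F_i'=V_i-c_i|p_i'|-2\sum_{z\in\mathcal Z_i}|a_z'|.\tag{13}$$

Over each window, the terms subtracted in (13) integrate to $2c_i+\sum_{z\in\mathcal Z_i}E_z=\|f_i\|^2$. By (11), $F_i$ is bounded, and hence regular. Lemma 8 now supplies the game. We fix $C\ge1$ such that $|g_i|\le CV_i(\theta_i)$ and $V_i$ is $C$-Lipschitz.

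The rectangles of a fixed triple are disjoint. So (12) gives $\sum_z|a_z'(\theta_i)||b_z'(\zeta)|\le K^n_{ij}$ for all $\theta_i$ and $\zeta$, where the sum is over that triple. Integrating in $\zeta$ between $\theta^n_j$ and $\theta_j$ and using (6) shows that the game is $K$-sensitive.

Take $m=m_{k_0}$ for a large $k_0$, and start all views at $(X_i(\tau_m))_i$. Condition on the event that $\mathcal T_1\ge1$ in every round before $m$. It has probability $\gamma^m$, and on it nobody moves before round $m$. Write $y_{i,t}$ for the clock of agent $i$ in round $t$.

*Step 5: mean updates when the clocks are accurate.* We show that

$$|y_{l,s}-\tau_s|\le\delta\ \text{ for all }l\text{ and }m\le s\le t\quad\Longrightarrow\quad h_{i,t}=V_i(\theta_{i,t})\ \text{ for all }i.\tag{14}$$

Under this hypothesis, any two clocks differ by at most $2\delta$. So in each window $p_1$ finishes switching before any other $p_i$ starts. The product terms in $u$ then contribute $c_i|p_i'|$ to $h_{i,t}$ for $i\ge2$. They contribute $-\sum_{i\ge2}c_i|p_1'|=c_1|p_1'|$ to $h_{1,t}$.

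Now suppose that $a_z'(\theta_{i,t})\ne0$. Then $y_{i,t}\in x_k+I_z$ for some $k>k_0$, and $a_z'$ has sign $(-1)^{k-1}$. The first inequality of (9) gives $b_z(\theta_{j,t})=(-1)^{k-1}$.

Since the initial views are exact, (1) and summation by parts express $\theta^n_{j,t}$ as a convex combination of $\theta_{j,0},\dots,\theta_{j,t}$. The total weight on indices at most $s$ is $\ell^n_j(t,s)$. By Lemma 2, only indices $s\le\sigma^n_j(t)$ occur. The second inequality of (9), together with $\tau_m\le x_k$, then gives

$$\theta^n_{j,t}\le X_j(x_k+\min J_z).$$

All terms of the combination are positive, and those with $s>m_{k-1}$ are at least $X_j(x_{k-1}+W+1)$. By (10),

$$\theta^n_{j,t}\ge\big(1-(k-1)^{-2}\big)X_j(x_{k-1}+W+1)\ge X_j(x_{k-1}+W).$$

The last inequality holds for large $k_0$, because these two values of $X_j$ are $O(k)$ and differ by at least $\int_W^{W+1}f_j$.

The view therefore lies between crossings $k-1$ and $k$ of $b_z$, so $b_z(\theta^n_{j,t})=(-1)^k$. By (6), the mismatch term contributes $2|a_z'(\theta_{i,t})|$. Adding all contributions to (13) proves (14).

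*Step 6: the clocks stay accurate.* Put $\xi_{i,t}=g_{i,t}/V_i(\theta_{i,t})$, so that $|\xi_{i,t}|\le C$. For large $k_0$ we have $C^2\alpha_t\le1/2$ for all $t\ge m$. Along one step, $V_i$ stays within a factor $1\pm C^2\alpha_t$ of its initial value. Hence the parameters remain positive, and

$$y_{i,t+1}-y_{i,t}=\int_{\theta_{i,t}}^{\theta_{i,t+1}}\frac{d\zeta}{V_i(\zeta)}=\alpha_t\xi_{i,t}+\epsilon_{i,t},\qquad|\epsilon_{i,t}|\le2C^3\alpha_t^2.$$

For large $k_0$ we also have $2C^3\sum_{t\ge m}\alpha_t^2\le\delta/2$ and $4NC^2\delta^{-2}\sum_{t\ge m}\alpha_t^2\le1/2$. By Doob's maximal inequality, with probability at least $1/2$, all the martingales

$$\sum_{s=m}^t\alpha_s\big(\xi_{i,s}-h_{i,s}/V_i(\theta_{i,s})\big)$$

stay in $[-\delta/2,\delta/2]$ forever. On this event, induction using (14) gives $|y_{i,t}-\tau_t|\le\delta$ for all $i$ and all $t\ge m$.

In each round $m_k$ with $k\ge k_0$, the clocks then lie in $x_k+[W+1,W+4]$, where every switch is constant. Thus

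$$\nabla_1u(\theta_{m_k})=V_1(\theta_{1,m_k})\ge c_*:=\min_{[W+1,W+4]}f_1>0.$$

Removing the conditioning gives $\mathbb E\|\nabla u(\theta_{m_k})\|^2\ge\gamma^mc_*^2/2$ for every $k\ge k_0$. ∎

### 7.4. Proof of Theorem 7

*Necessity.* Suppose that (5) fails. Since $\alpha_t\to0$, there are $\delta>0$ and arbitrarily late finite intervals $I$, of mass $\mu\ge\delta$, whose union graph has no path from some $j$ to some $i$. On such an interval, $\ell^i_j(t,s)=1$ for all $s<t$ in $I$.

Let all entries of $K$ equal $\bar\kappa$. Take $v_{i,t}=v_{j,t}=\sqrt{\alpha_t}$ on $I$ and zero elsewhere. Then

$$\frac{\langle v,\mathbf Mv\rangle}{\|v\|^2}\ge\frac{\bar\kappa\,(\mu^2-\sum_{t\in I}\alpha_t^2)}{4\mu}\ge\frac{\bar\kappa}4\Big(\delta-\max_{t\in I}\alpha_t\Big).$$

So $\Lambda^\circ>1$ when $\bar\kappa>4/\delta$. Theorem 6(b) then gives a counterexample for every choice of weights.

*Sufficiency.* Divide the rounds into blocks with endpoints $0,\varphi(0),\varphi(\varphi(0)),\dots$, and group every $N-1$ consecutive blocks into an epoch. By (5), the epoch masses $\mu_b$ tend to zero.

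Fix $j$ and the first round $s$ of an epoch. Put $z^n_t=1-\ell^n_j(t,s)$ and $z^j_t=1$. Then $z^n_{t+1}=\sum_lw^n_{jl,t}z^l_t$ for $n\ne j$. In all three cases, the support of $z_t$ consists of $j$ and the agents with $\sigma^n_j(t)>s$. It gains an agent in every block until it contains everyone.

At the end of the epoch, all entries are at least a fixed $\omega>0$. In case 1, $\omega=1$. In case 3, $\omega$ is $\upsilon$ raised to the maximal number of rounds in an epoch.

For case 2 we use a known argument for symmetric communication (see Lorenz (2005)). If no edge joins the support to its complement, the least positive entry does not decrease. Otherwise the support grows, and the least positive entry is at least $\upsilon$ times its previous value. Thus $\omega=\upsilon^{N-1}$ works.

Let $b(t)$ be the epoch of round $t$. Multiplying the substochastic matrices over complete epochs gives, with $0^0=1$,

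$$\ell^n_j(t,s)\le(1-\omega)^{\max\{b(t)-b(s)-1,\,0\}}.$$

Since $\mu_b\to0$, it follows that

$$\lim_{t\to\infty}\sum_{s<t}\alpha_s\ell^n_j(t,s)=0,\qquad\lim_{s\to\infty}\sum_{t>s}\alpha_t\ell^n_j(t,s)=0.$$

Schur's test with the weights $\sqrt{\alpha_t}$ gives $\Lambda=0$ for every $K$. Lemma 4 and Theorem 6(a) then give convergence in every game. Finally, (1) with $m=0$, the first limit above and $\ell^n_j(t,0)\to0$ give $e^n_{j,t}\to0$. ∎
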